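\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Robot rendezvous on balanced switching networks]{The robot rendezvous problem on balanced switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paunonen and Seifert showed that an infinite chain of identical robots with bounded initial positions, each pursuing its predecessor, meets at a point precisely when the Ces\`aro means of the initial positions converge uniformly, and that Ces\`aro convergence at the rate $O(n^{-1})$ gives rendezvous at the rate $O(t^{-1/2})$. We prove both statements for every network on $\ZZ$ whose gains are non-negative, bounded, of finite range, balanced and uniformly connected over time windows. The gains may otherwise vary arbitrarily in space and time. We also prove a converse for rates: for $0<\alpha<1$, rendezvous at the rate $O(t^{-\alpha/2})$ is equivalent to Ces\`aro convergence at the rate $O(n^{-\alpha})$. For spatially invariant networks in this class, including the original one, iterated Ces\`aro means characterise every polynomial rate. Examples show that the Ces\`aro criterion can fail if balance is dropped or if $\ZZ$ is replaced by $\ZZ^2$.
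\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Imagine infinitely many robots, one for each integer $k$, and let $x_k(t)\in\CC$ be the position of robot $k$ at time $t$. In the \emph{robot rendezvous problem} of Feintuch and Francis \cite{FF1,FF2} each robot chases its predecessor according to the law
\begin{equation}\label{eq:orig}
\dot x_k(t)=x_{k-1}(t)-x_k(t),\quad k\in\ZZ,\ t\ge0,
\end{equation}
and one asks which bounded initial constellations bring all the robots to a common point $c\in\CC$. Let
\begin{equation}\label{eq:errors}
d(t)=\sup_{k\in\ZZ}|x_k(t)-c|,\qquad
\gamma(n)=\sup_{k\in\ZZ}\bigg|\frac1n\sum_{j=1}^nx_{k-j}(0)-c\bigg|.
\end{equation}
Paunonen and Seifert proved that $d(t)\to0$ if and only if $\gamma(n)\to0$, and that $\gamma(n)=O(n^{-1})$ implies $d(t)=O(t^{-1/2})$; see \cite[Theorems~2.1 and~3.1]{PS} and \cite[Theorem~6.1]{PS1}. Their theory has been developed for chains of identical time-invariant subsystems of higher order in \cite{PS1,PS2,PS3}, and it is surveyed in \cite[Section~4.4]{BS}. It rests on operator semigroups, and it gives a sufficient condition for one particular rate in each model.

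The purpose of this paper is to remove the assumptions of spatial and temporal invariance, and to obtain conditions for rates which are necessary as well as sufficient. We consider the system
\begin{equation}\label{eq:sys}
\dot x_k(t)=\sum_{j\in\ZZ}a_{kj}(t)\big(x_j(t)-x_k(t)\big),\quad k\in\ZZ,\ t\ge0,
\end{equation}
where the gains $a_{kj}(t)\ge0$ are bounded, of finite range, balanced, and uniformly connected over time windows. Links may be directed, and the network need not be connected at any instant. We show that
$$d(n^2)\le\frac C{n^2}\sum_{j=1}^nj\gamma(j)\qquad\text{and}\qquad
\gamma(n)\le\frac Cn\sum_{j=0}^{n-1}d(j^2),\qquad n\ge1.$$
These inequalities contain both theorems of Paunonen and Seifert, with no loss in the rate. They also show that the set of constellations which converge at a given rate $O(t^{-\alpha/2})$, $0<\alpha<1$, is the same for all such networks. As far as we know, the second inequality has not been stated before even for \eqref{eq:orig}.

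Balance and connectivity over time windows are familiar hypotheses for finitely many agents \cite{Mor,NOOT,OM}, where the rates obtained deteriorate with the number of agents. For parabolic equations in divergence form, qualitative criteria for stabilisation in terms of averages of the initial data are classical \cite{Kam,Zhi}. The main difficulty in our setting is an $\ell^1$-estimate for the differences of the fundamental solution. Energy methods give this estimate on average in time, whereas we need it at a prescribed time. We bridge the gap by showing that \eqref{eq:sys} increases the total variation of a sequence by at most a constant factor, however long it runs.

The paper is arranged as follows. Section~\ref{sec:good} contains the main theorem, and Section~\ref{sec:quant} derives rates of convergence and examines their sharpness. In Section~\ref{sec:inv} we characterise all polynomial rates for spatially invariant networks. The estimates on which these results depend are proved in Section~\ref{sec:est}. Section~\ref{sec:ext} treats some nonlinear laws and gives two counterexamples.

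\section{Characterising `good' initial constellations}\label{sec:good}

We first fix the setting. A family of measurable functions $a_{kj}\colon[0,\infty)\to[0,\infty)$, $k,j\in\ZZ$, is an \emph{admissible network} if there is an integer $R\ge1$ such that the following conditions hold.
\begin{enumerate}
\item[(A1)] We have $a_{kj}(t)\le R$ for all $k,j,t$, and $a_{kj}=0$ unless $1\le|k-j|\le R$.
\item[(A2)] The gains are \emph{balanced}: $\sum_ja_{kj}(t)=\sum_ja_{jk}(t)$ for all $k,t$.
\item[(A3)] For every time interval $W$ of length $R$ and every $k\in\ZZ$ there is a chain $k-1=k_0,k_1,\dots,k_m=k$ with $m\le R$ such that
$$\int_W\big(a_{k_{i-1}k_i}(t)+a_{k_ik_{i-1}}(t)\big)\,\dd t\ge\frac1R,\quad1\le i\le m.$$
\end{enumerate}
The system \eqref{eq:orig} is admissible, and so is the symmetric system $a_{k,k\pm1}=1/2$ of \cite[Section~4]{PS}. Unless stated otherwise, $C$ denotes a positive constant which depends only on $R$ and may change from line to line.

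We write $\|\cdot\|$ for the norm of $\ell^\infty(\ZZ)$ and for the associated operator norm, and $\|\cdot\|_p$ for the norm of $\ell^p(\ZZ)$. Scalars are identified with constant sequences, and $\delta$ is the indicator sequence of $\{0\}$. Let
$$(Sf)_k=f_{k-1},\qquad D=I-S,\qquad M_n=\frac1n\sum_{j=1}^nS^j,$$
and write \eqref{eq:sys} as $\dot x=A(t)x$. Solutions are understood to be locally bounded in $\ell^\infty(\ZZ)$, with locally absolutely continuous entries which satisfy the equations almost everywhere. Integrals of matrices are taken entrywise. By Picard iteration the unique solution is $x(t)=U(t,s)x(s)$, where, with $\lambda=2R^2$,
\begin{equation}\label{eq:series}
U(t,s)=e^{-\lambda(t-s)}\sum_{n=0}^\infty\ \int_{s<\tau_1<\dots<\tau_n<t}(A(\tau_n)+\lambda)\cdots(A(\tau_1)+\lambda)\,\dd\tau.
\end{equation}
By (A1) and (A2) the matrix $A(t)+\lambda$ is non-negative and all its row and column sums equal $\lambda$. Hence $U(t,s)=(u_{kj}(t,s))$ is doubly stochastic. In particular it is a contraction which fixes constants, so the function $d$ in \eqref{eq:errors} is non-increasing.

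Balance also allows us to write the system in conservation form. Let
$$(J(t)f)_m=\sum_{k\le m<j}\big(a_{kj}(t)f_j-a_{jk}(t)f_k\big),\quad m\in\ZZ.$$
Then $(DJf)_m=\sum_ja_{mj}f_j-f_m\sum_ja_{jm}=(Af)_m$. Taking $f=1$ shows that
$$\beta(t)=\sum_{k\le m<j}\big(a_{jk}(t)-a_{kj}(t)\big)$$
does not depend on $m$. Thus $(Jf)_m+\beta f_m=\sum_lJ_{ml}(f_l-f_m)$. Expressing $f_l-f_m$ as a sum of consecutive differences, we obtain
\begin{equation}\label{eq:flux}
A(t)=DJ(t),\qquad J(t)=B(t)D-\beta(t),
\end{equation}
where $|\beta(t)|\le C$, $|B_{ml}(t)|\le C$, and $B_{ml}=J_{ml}=0$ for $|m-l|>R$.

The following estimates will be proved in Section~\ref{sec:est}.

\begin{prop}\label{prop:key}
Consider an admissible network. Let $0\le s\le t$ and $r=\max\{1,(t-s)^{1/2}\}$. Then there is an integer $\nu=\nu(t,s)$ such that
\begin{equation}\label{eq:loc}
\sum_{k\in\ZZ}e^{|k-j-\nu|/(2r)}u_{kj}(t,s)\le C,\quad j\in\ZZ,
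\end{equation}
and moreover
\begin{equation}\label{eq:grad}
\|U(t,s)(I-S)\|\le\frac Cr.
\end{equation}
\end{prop}

As in \cite{PS}, an initial constellation $x(0)\in\ell^\infty(\ZZ)$ is called \emph{good} if $x(t)$ converges in $\ell^\infty(\ZZ)$ as $t\to\infty$. The limit is not assumed to be constant.

\begin{thm}\label{thm:main}
Consider \eqref{eq:sys} on an admissible network, and let $x(0)\in\ell^\infty(\ZZ)$. For all $c\in\CC$ and $n\ge1$ the quantities in \eqref{eq:errors} satisfy
\begin{equation}\label{eq:direct}
d(t)\le\frac C{n^2}\sum_{j=1}^nj\gamma(j),\quad t\ge n^2,
\end{equation}
and
\begin{equation}\label{eq:inverse}
\gamma(n)\le\frac Cn\sum_{j=0}^{n-1}d(j^2).
\end{equation}
Furthermore, $x(0)$ is good if and only if $\gamma(n)\to0$ as $n\to\infty$ for some $c\in\CC$, and in this case $d(t)\to0$ as $t\to\infty$.
\end{thm}

\begin{proof}
In proving the inequalities we may take $c=0$. Since $I-S^j=jDS^{-1}M_j$, we have
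$$x(0)=M_nx(0)+DS^{-1}\frac1n\sum_{j=1}^njM_jx(0).$$
Hence \eqref{eq:grad} gives $d(t)\le\gamma(n)+Cn^{-2}\sum_{j=1}^nj\gamma(j)$ for $t\ge n^2$. By the triangle inequality $n\gamma(n)\le j\gamma(j)+(n-j)\gamma(n-j)$ for $1\le j\le n$, the last term being absent when $j=n$. Summing over $j$ gives $n^2\gamma(n)\le2\sum_{j=1}^nj\gamma(j)$, and \eqref{eq:direct} follows.

Now fix $n$, let $\Lambda$ be a set of $n$ consecutive integers, and let $s,t,r,\nu$ be as in Proposition~\ref{prop:key}. Then
$$\sum_{k\in\Lambda+\nu}x_k(t)-\sum_{j\in\Lambda}x_j(s)
=\sum_{j\in\ZZ}\bigg(\sum_{k\in\Lambda+\nu}u_{kj}(t,s)-\mathbf 1_\Lambda(j)\bigg)x_j(s).$$
Let $\rho_j$ be the distance from $j$ to whichever of $\Lambda$ and $\ZZ\setminus\Lambda$ does not contain $j$. The columns of $U(t,s)$ sum to $1$, so the modulus of the bracket is at most the sum of $u_{kj}(t,s)$ over those $k$ with $|k-j-\nu|\ge\rho_j$. By \eqref{eq:loc} this is at most $Ce^{-\rho_j/(2r)}$. Each value of $\rho_j$ occurs at most four times, so the right-hand side has modulus at most $Cr\,d(s)$. Thus $\omega(t)=n\|M_nx(t)\|$ satisfies
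$$\omega(s)\le\omega(t)+Cr\,d(s).$$
Choose $N$ with $2^N\le n<2^{N+1}$ and apply this to consecutive members of the list $0,1,4,\dots,4^N$. Since $\omega(4^N)\le nd(4^N)$, we obtain
$$n\gamma(n)=\omega(0)\le Cd(0)+C\sum_{i=0}^N2^id(4^i).$$
As $d$ is non-increasing, $d(1)\le d(0)$ and $2^id(4^i)\le2\sum_{2^{i-1}\le j<2^i}d(j^2)$ for $i\ge1$. This proves \eqref{eq:inverse}.

The two inequalities show that $d(t)\to0$ if and only if $\gamma(n)\to0$. It remains to prove that if $x(t)\to z$ in $\ell^\infty(\ZZ)$, then $z$ is constant. We may assume that the solution is real. We have
$$\int_n^{n+R}A(t)z\,\dd t=x(n+R)-x(n)-\int_n^{n+R}A(t)(x(t)-z)\,\dd t\to0,\quad n\to\infty.$$
Along a subsequence, $\int_n^{n+R}a_{kj}(t)\,\dd t$ converges to a limit $\bar a_{kj}$ for all $k,j$. These limits are bounded, of range $R$ and balanced. The corresponding matrix therefore has the form $\bar A=D(\bar BD-\bar\beta)$ as in \eqref{eq:flux}, and $\bar Az=0$. For each $k$ only finitely many chains can occur in (A3), so $k-1$ and $k$ are joined by a chain of at most $R$ links $\{i,j\}$ with $\bar a_{ij}+\bar a_{ji}\ge1/R$.

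Let $v=(\bar BD-\bar\beta)z$ and $w=(\bar BD-\bar\beta)z^2$, where $z^2=(z_k^2)$. Since $\bar Az=0$, the sequence $v$ is constant and
$$(Dw)_k=(\bar Az^2)_k=\sum_j\bar a_{kj}(z_j-z_k)^2\ge0.$$
As $w$ is bounded, $Dw$ is summable. Using the chains, we deduce that $Dz$, and hence also $Dz^2$, tends to zero at $\pm\infty$. It follows that $\bar\beta z_k\to-v$ as $k\to\pm\infty$. Whether or not $\bar\beta=0$, this implies that $\bar\beta z^2$ has the same limit at both ends, and therefore so does $w$. Thus $Dw=0$, and the chains show that $z$ is constant.
\end{proof}

For the network \eqref{eq:orig} the final assertion is \cite[Theorem~2.1]{PS}. In general the theorem says that neither the set of good constellations nor the rendezvous point depends on which admissible network is used. For instance, the binomial averages in the criterion of \cite[Theorem~4.1]{PS} for the symmetric system may be replaced by the plain averages in \eqref{eq:errors}.

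\section{A quantified result}\label{sec:quant}

We next read off rates of convergence from Theorem~\ref{thm:main}. The first implication in part (b) extends \cite[Theorem~3.1]{PS} to all admissible networks.

\begin{thm}\label{thm:rates}
Consider \eqref{eq:sys} on an admissible network, and let $x(0)\in\ell^\infty(\ZZ)$ and $c\in\CC$.
\begin{enumerate}[\upshape(a)]
\item If $0<\alpha<1$, then $d(t)=O(t^{-\alpha/2})$ if and only if $\gamma(n)=O(n^{-\alpha})$.
\item If $\gamma(n)=O(n^{-1})$, then $d(t)=O(t^{-1/2})$. If $d(t)=O(t^{-1/2})$, then $\gamma(n)=O(n^{-1}\log n)$.
\item The first implication in \textup{(b)} is sharp for every admissible network: if $x(0)=\delta$ and $c=0$, then $\gamma(n)=n^{-1}$ and $d(t)\ge C^{-1}t^{-1/2}$ for $t\ge1$.
\item The second implication in \textup{(b)} is sharp for \eqref{eq:orig}: there is an initial constellation for which $d(t)=O(t^{-1/2})$ and $\gamma(n)\ge n^{-1}\log n$.
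\end{enumerate}
\end{thm}

\begin{proof}
Parts (a) and (b) follow from \eqref{eq:direct} with $n=\lfloor t^{1/2}\rfloor$ and from \eqref{eq:inverse}. In (c) the entries of $x(t)$ are non-negative and sum to $1$. By \eqref{eq:loc} at least half of this sum comes from a set of at most $Ct^{1/2}$ indices, which gives the lower bound.

For (d) let $c=0$, $x_0(0)=0$ and $x_k(0)=1/k$ for $k\ne0$. Then $n\gamma(n)\ge\sum_{k=1}^nk^{-1}\ge\log n$. The numbers $x_k(0)$ are the Fourier coefficients of the function $\phi(\xi)=i(\pi-\xi)$ on $(0,2\pi)$, so the numbers $x_k(t)$ are those of $\exp(t(e^{i\xi}-1))\phi(\xi)$. Hence
$$d(t)\le\frac12\int_0^{2\pi}e^{t(\cos\xi-1)}\,\dd\xi=O(t^{-1/2}),\quad t\to\infty.\qedhere$$
\end{proof}

Rates faster than $t^{-1/2}$ do depend on the network. Let $x_k(0)=(-1)^k$, so that $x(t)=e^{-2t}x(0)$ under \eqref{eq:orig}. Suppose instead that for $0\le t<1$ the only non-zero gains are $a_{2i,2i+1}=a_{2i+1,2i}=1$, $i\ge0$, and that \eqref{eq:orig} applies from time $1$ onwards. This network is admissible, and $(I+S)x(1)=(e^{-2}-1)\delta$. Since $S$ commutes with the evolution after time $1$, part (c) shows that $\|x(t)\|\ge\frac12\|(I+S)x(t)\|$ decays no faster than $t^{-1/2}$.

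\section{The spatially invariant case}\label{sec:inv}

Call a network \emph{spatially invariant} if $a_{kj}(t)$ depends only on $k-j$ and $t$. For such networks every polynomial rate can be characterised, provided that the Ces\`aro means are iterated. The result is a lattice counterpart of the classical description of Besov spaces by the heat semigroup \cite{Tai}, and the proof is a dyadic comparison of the kind used in approximation theory \cite{Sha}.

\begin{thm}\label{thm:inv}
Consider \eqref{eq:sys} on a spatially invariant admissible network. Let $x(0)\in\ell^\infty(\ZZ)$, $c\in\CC$ and $\alpha>0$, and let $q>\alpha$ be an integer. Then $d(t)=O(t^{-\alpha/2})$ as $t\to\infty$ if and only if
\begin{equation}\label{eq:iter}
\|M_n^qx(0)-c\|=O(n^{-\alpha}),\quad n\to\infty.
\end{equation}
\end{thm}

\begin{proof}
In this proof $C$ may also depend on $q$. Let $y=x(0)-c$. By an \emph{average of width $w$} we mean an operator $K=\sum_j\kappa_jS^j$ with $\kappa_j\ge0$, $\sum_j\kappa_j=1$ and $\sum_j|j|\kappa_j\le w$. Averages are commuting contractions, and widths add under composition. Moreover $I-K=DG$ for a convolution operator $G$ with $\|G\|\le w$.

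Suppose that $Z_i$ is an average of width $C2^i$ for each $i\ge0$, and let $K_0=I$ and $K_{i+1}=Z_iK_i$. We claim that any contraction $L$ with $\|LD^q\|\le C2^{-Nq}$ satisfies
\begin{equation}\label{eq:compare}
\|Ly\|\le C\sum_{i=0}^N2^{(i-N)q}\|K_iy\|.
\end{equation}
Indeed, let $\Pi_i=I-(I-K_i)^q$. Then $\Pi_0=I$, $\|\Pi_Ny\|\le C\|K_Ny\|$ and
$$\Pi_i-\Pi_{i+1}=(I-Z_i)\sum_{l=0}^{q-1}(I-K_{i+1})^l(I-K_i)^{q-1-l}K_i=D^qG_iK_i,$$
where $\|G_i\|\le C2^{iq}$. Applying $L$ to $y=\Pi_Ny+\sum_{i<N}(\Pi_i-\Pi_{i+1})y$ proves the claim. Since $q>\alpha$, the right-hand side of \eqref{eq:compare} is $O(2^{-N\alpha})$ whenever $\|K_iy\|=O(2^{-i\alpha})$.

Assume \eqref{eq:iter}. Take $Z_i=2^{-q}(I+S^{2^i})^q$, so that $K_i=S^{-q}M_{2^i}^q$, and take $L=U(4^N,0)$. The operators $U(t,s)$ commute with $D$. Splitting $[0,4^N]$ into $q$ equal intervals and using \eqref{eq:grad} on each, we find that $\|LD^q\|\le C2^{-Nq}$. Hence $d(4^N)=O(2^{-N\alpha})$, which suffices because $d$ is non-increasing.

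Conversely, assume that $d(t)=O(t^{-\alpha/2})$. Take $Z_i=S^{-\nu_i}U(4^{i+1}-1,4^i-1)$, where $\nu_i$ is given by Proposition~\ref{prop:key}. By \eqref{eq:loc} this is an average of width $C2^i$, and $\|K_iy\|=d(4^i-1)=O(2^{-i\alpha})$. Since $\|M_nD\|\le2/n$, we may take $L=M_n^q$ whenever $2^N\le n<2^{N+1}$. This gives \eqref{eq:iter}.
\end{proof}

In particular, the exact condition for the rate $O(t^{-1/2})$ in \eqref{eq:orig} is
$$\sup_{k\in\ZZ}\bigg|\frac1n\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)x_{k-j}(0)-c\bigg|=O(n^{-1}),\quad n\to\infty.$$
By Theorem~\ref{thm:rates}(d) this is strictly weaker than the hypothesis of \cite[Theorem~3.1]{PS}. We also see that each initial constellation attains the same polynomial rates in \eqref{eq:orig} as in the symmetric system. The faster rate $O(t^{-1})$ in \cite[Theorem~4.1]{PS} is therefore due to the stronger assumption made there on the initial constellation.

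\section{Estimates for the evolution}\label{sec:est}

We now prove Proposition~\ref{prop:key}. The first two lemmas adapt the methods of Davies \cite{Dav} and Nash \cite{Nash} to a moving frame and to intermittent connectivity. The principal step is the bound on the total variation in Lemma~\ref{lem:tv}.

We start with some reductions. It is enough to prove the proposition for the gains $Ra_{kj}(Rt)$. After replacing $R$ by $R^2$ we may therefore assume that (A3) holds for intervals of length $1$. Our hypotheses are invariant under translations in space and time, so it suffices to prove the proposition for $s=0$. All sequences in this section are real, and we let $b(t)=\int_0^t\beta(\tau)\,\dd\tau$.

Every estimate at time $t$ below uses the hypotheses only on $[0,t]$. It therefore applies also to the \emph{reversed network} $\tilde a_{kj}(\tau)=a_{jk}(t-\tau)$, $0\le\tau\le t$. By (A2), \eqref{eq:series} and the definition of $\beta$,
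\begin{equation}\label{eq:reverse}
\tilde U(t,0)=U(t,0)^T,\qquad\tilde b(t)=-b(t).
\end{equation}

Let $\cE_t(g)=\sum_{k,j}a_{kj}(t)(g_j-g_k)^2$. Since the columns of $A(t)$ sum to zero, $2\langle A(t)g,g\rangle=-\cE_t(g)$ for $g\in\ell^2(\ZZ)$. By (A1) and the Cauchy--Schwarz inequality, $\|A(t)g\|_2^2\le C\cE_t(g)$ and $\cE_t(g)\le C\|Dg\|_2^2$.

Suppose that $\dot g=Ag+v$ on an interval $W$ of length $1$, with $Dg$ and $v$ bounded in $\ell^2(\ZZ)$. Then
\begin{equation}\label{eq:window}
\sup_{\sigma\in W}\|Dg(\sigma)\|_2^2\le C\int_W\big(\cE_\tau(g(\tau))+\|v(\tau)\|_2^2\big)\,\dd\tau.
\end{equation}
To see this, write $g_k(\sigma)-g_{k-1}(\sigma)$ as a sum along the chain given by (A3). Each link belongs to at most $C$ of these chains, so $\|Dg(\sigma)\|_2^2\le C\int_W\cE_\tau(g(\sigma))\,\dd\tau$. Next,
$$\cE_\tau(g(\sigma))\le2\cE_\tau(g(\tau))+C\|g(\sigma)-g(\tau)\|_2^2.$$
Finally $\|g(\sigma)-g(\tau)\|_2^2\le\int_W\|Ag+v\|_2^2$, which is bounded by the right-hand side of \eqref{eq:window}.

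For $\rho\ge1$ and $t\ge0$ define
$$\|f\|_{\rho,t}=\bigg(\sum_{k\in\ZZ}e^{2|k-b(t)|/\rho}f_k^2\bigg)^{1/2}.$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\|f\|_1\le\sum_{k\in\ZZ}e^{|k-b(t)|/(2\rho)}|f_k|\le C\rho^{1/2}\|f\|_{\rho,t}.
\end{equation}

\begin{lem}\label{lem:energy}
Let $\rho\ge1$ and $0\le t-s\le4\rho^2$. Every solution $f$ of \eqref{eq:sys} on $[s,t]$ satisfies
$$\|f(t)\|_{\rho,t}^2+\int_s^t\|Df(\tau)\|_{\rho,\tau}^2\,\dd\tau\le C\|f(s)\|_{\rho,s}^2.$$
\end{lem}

\begin{proof}
Assume that the right-hand side is finite. Let $\theta=\pm1/\rho$, let $E(\tau)$ be multiplication by $e^{\theta(k-b(\tau))}$, and let $g=Ef$. The series \eqref{eq:series} converges in exponentially weighted $\ell^2$-spaces, so $g$ is bounded in $\ell^2(\ZZ)$ on $[s,t]$. Put $\eta=e^\theta-1$ and $B_\theta=EBE^{-1}$. Then $EDE^{-1}=D-\eta S$, and $B_\theta-B$ has norm at most $C|\theta|$ on $\ell^2(\ZZ)$. By \eqref{eq:flux} we have $\dot g=(EAE^{-1}-\theta\beta)g=Ag+Pg$, where
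$$P=D(B_\theta-B)D-\eta\big(SB_\theta D+DB_\theta S+\beta D\big)+\eta^2SB_\theta S+\beta(\eta-\theta).$$
Since $\|D^Tg\|_2=\|Dg\|_2\le2\|g\|_2$, it follows that
$$\|Pg\|_2\le C|\theta|\|g\|_2,\qquad|\langle Pg,g\rangle|\le C|\theta|\|g\|_2\|Dg\|_2+C\theta^2\|g\|_2^2.$$
If $t-s\ge1$, cover $[s,t]$ by subintervals of length $1$ in such a way that almost every point is covered at most twice. Then \eqref{eq:window} gives a constant $C_1=C_1(R)$ such that
$$\int_s^t\|Dg\|_2^2\,\dd\tau\le C_1\int_s^t\big(\cE_\tau(g)+\theta^2\|g\|_2^2\big)\,\dd\tau.$$
On the other hand,
$$\frac{\dd}{\dd\tau}\|g\|_2^2=-\cE_\tau(g)+2\langle Pg,g\rangle\le-\cE_\tau(g)+\frac1{2C_1}\|Dg\|_2^2+C\theta^2\|g\|_2^2.$$
Together these give
$$\|g(t)\|_2^2+\frac1{2C_1}\int_s^t\|Dg\|_2^2\,\dd\tau\le C\|g(s)\|_2^2+C\theta^2\int_s^t\|g\|_2^2\,\dd\tau.$$
The same inequality holds for $t-s\le1$, because $A+P$ has norm at most $C$ on $\ell^2(\ZZ)$. As $\theta^2(t-s)\le4$, Gronwall's lemma bounds both sides by $C\|g(s)\|_2^2$. Since $EDf=Dg-\eta Sg$, the integral of $\|EDf\|_2^2$ obeys the same bound. Adding the estimates for the two signs of $\theta$ completes the proof.
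\end{proof}

\begin{lem}\label{lem:point}
Let $t\ge0$ and $r=\max\{1,t^{1/2}\}$. Then $\|U(t,0)\delta\|_{r,t}\le Cr^{-1/2}$. Moreover, all row sums and all column sums of the matrix with entries $e^{|k-j-b(t)|/(2r)}u_{kj}(t,0)$ are at most $C$.
\end{lem}

\begin{proof}
Let $p(t)=U(t,0)\delta$. Since $\|p\|_1=1$, we have $\|p\|_2^4\le\|p\|^2\le2\|p\|_2\|Dp\|_2$. By \eqref{eq:window}, the positive numbers $v_n=\|p(n)\|_2^2$ therefore satisfy
$$v_n^3\le4\|Dp(n)\|_2^2\le C(v_n-v_{n+1}).$$
By convexity $v_{n+1}^{-2}-v_n^{-2}\ge2v_n^{-3}(v_n-v_{n+1})\ge1/C$. As $\|p(t)\|_2$ is non-increasing, it follows that $\|p(t)\|_2\le C(1+t)^{-1/4}$.

For $t\le4$ the first assertion follows from Lemma~\ref{lem:energy}. For $\rho\ge1$ the same lemma and the Cauchy--Schwarz inequality give
$$\|p(4\rho^2)\|_{2\rho,4\rho^2}\le C\|p(\rho^2)\|_{2\rho,\rho^2}\le C\|p(\rho^2)\|_{\rho,\rho^2}^{1/2}\|p(\rho^2)\|_2^{1/2}.$$
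Thus $\mu(\rho)=\rho^{1/2}\|p(\rho^2)\|_{\rho,\rho^2}$ satisfies $\mu(2\rho)\le C\mu(\rho)^{1/2}$. Since $\mu\le C$ on $[1,2]$, induction gives $\mu\le C$ on $[1,\infty)$, which proves the first assertion. The bound on the column sums follows from \eqref{eq:CS} and translation in space. The bound on the row sums then follows from \eqref{eq:reverse}.
\end{proof}

Let $h$ be the indicator sequence of $\{k\in\ZZ:k\ge0\}$, and let $r=\max\{1,t^{1/2}\}$ as before. We have $h_j\le e^{j/(2r)}$ and $1-h_j\le e^{-j/(2r)}$. The bound on the row sums therefore gives a constant $C_0=C_0(R)$ such that
\begin{equation}\label{eq:envelope}
\phi^-\le U(t,0)h\le\phi^+
\end{equation}
entrywise, where
$$\phi^-_k=\max\big\{0,1-C_0e^{-(k-b(t))/(2r)}\big\},\qquad\phi^+_k=\min\big\{1,C_0e^{(k-b(t))/(2r)}\big\}.$$

If only nearest neighbours interact, then $U(t,0)h$ is monotone, as in the theory of three-point difference schemes \cite{Har}. Longer links can destroy monotonicity, but the next lemma shows that it survives approximately. The quantity $Q$ in its proof is modelled on the number of inversions used to study voter model interfaces in \cite{CD,SS}.

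\begin{lem}\label{lem:mono}
Let $t=r^2\ge1$. There is a non-decreasing sequence $m$ with entries in $[0,1]$ such that $\|U(t,0)h-m\|_{8r,t}\le Cr^{3/8}$.
\end{lem}

\begin{proof}
Let $f(\tau)=U(\tau,0)h$. By \eqref{eq:envelope} the entries of $f$ approach $0$ at $-\infty$ and $1$ at $+\infty$ exponentially fast, uniformly for $0\le\tau\le t$. We may therefore sum the identity
$$\frac{\dd}{\dd\tau}(f_k-f_k^2)=\big(A(f-f^2)\big)_k+\sum_ja_{kj}(f_j-f_k)^2$$
over $k$, and the first term on the right contributes zero. Using \eqref{eq:window} and \eqref{eq:envelope} we obtain
\begin{equation}\label{eq:diss}
\int_0^t\|Df\|_2^2\,\dd\tau\le C\int_0^t\cE_\tau(f)\,\dd\tau=C\sum_kf_k(t)(1-f_k(t))\le Cr.
\end{equation}

Write $z_+=\max\{z,0\}$ and let
$$F_{ij}=(f_i-f_j)_+^2,\qquad Q=\sum_{i<j}F_{ij},$$
so that $Q(0)=0$. Since $F_{ij}\le f_i(1-f_j)$, the family $(F_{ij})_{i\le j+R}$ has a summable majorant independent of $\tau\in[0,t]$. This justifies the summations which follow. By convexity of $z\mapsto z_+^2$,
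$$\dot F_{ij}\le\sum_la_{il}(F_{lj}-F_{ij})+\sum_la_{jl}(F_{il}-F_{ij})=(AF_{\cdot j})_i+(AF_{i\cdot})_j.$$
Because $A=DJ$, the sums over $i<j$ telescope:
$$\sum_{i:\,i<j}(AF_{\cdot j})_i=(JF_{\cdot j})_{j-1},\qquad\sum_{j:\,j>i}(AF_{i\cdot})_j=-(JF_{i\cdot})_i.$$
The right-hand sides involve only entries of $F$ whose indices differ by at most $R+1$. Hence, by \eqref{eq:diss},
\begin{equation}\label{eq:Q}
Q(t)\le C\int_0^t\sum_{|i-j|\le R+1}F_{ij}\,\dd\tau\le C\int_0^t\|Df\|_2^2\,\dd\tau\le Cr.
\end{equation}

From now on write $f=f(t)$, and let $n=\lceil r^{1/2}\rceil$. Let $m'_k$ be the $n$-th largest of the numbers $f_i$, $i<k$, counted with multiplicity, and let $\Sigma_k$ be the sum of the $n$ largest. These are well defined because $f_i\ge0$ and $f_i\to0$ as $i\to-\infty$. The sequence $m'$ is non-decreasing. We have $\Sigma_{k+1}-\Sigma_k=(f_k-m'_k)_+$ and $0\le\Sigma_k\le n$, so
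$$\sum_k(f_k-m'_k)_+^2\le\sum_k(f_k-m'_k)_+\le n.$$
At least $n$ indices $i<k$ satisfy $f_i\ge m'_k$, so also $n(m'_k-f_k)_+^2\le\sum_{i<k}F_{ik}$. Thus \eqref{eq:Q} gives
$$\|f-m'\|_2^2\le n+\frac{Q(t)}n\le Cr^{1/2}.$$

Finally let $m_k=\max\{\phi_k^-,\min\{\phi_k^+,m'_k\}\}$. This sequence is non-decreasing with entries in $[0,1]$. By \eqref{eq:envelope}, $|f_k-m_k|$ is bounded both by $|f_k-m'_k|$ and by $\phi_k^+-\phi_k^-\le C_0e^{-|k-b(t)|/(2r)}$. Therefore
$$\|f-m\|_{8r,t}^2\le C_0\sum_ke^{-|k-b(t)|/(4r)}|f_k-m'_k|\le Cr^{1/2}\|f-m'\|_2\le Cr^{3/4}.\qedhere$$
\end{proof}

The bound \eqref{eq:envelope} alone would give the exponent $1/2$ in Lemma~\ref{lem:mono}. The gain of $1/8$ makes the losses in the following iteration summable.

\begin{lem}\label{lem:tv}
If $0\le s\le t$ and $Df\in\ell^1(\ZZ)$, then $\|DU(t,s)f\|_1\le C\|Df\|_1$. Moreover $\|DU(t,0)\delta\|_1\le Ct^{-1/2}$ for $t\ge2$.
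\end{lem}

\begin{proof}
Let $V(T)$ be the supremum of $\|DU(t,0)h\|_1$ over all $t\in[0,T]$ and all networks which satisfy our hypotheses on $[0,t]$ with the given value of $R$. The function $V$ is non-decreasing, and it is finite by \eqref{eq:envelope}. A sequence $f$ with $Df\in\ell^1(\ZZ)$ differs from $\sum_j(Df)_jS^jh$ by a constant. By translation in space and time it follows that
\begin{equation}\label{eq:V}
\|DU(t,s)f\|_1\le V(t-s)\|Df\|_1.
\end{equation}

Let $r\ge1$ and suppose that $\|g\|_{8r,r^2}<\infty$. By Lemma~\ref{lem:energy} there is a time $\tau\in[r^2,2r^2]$ at which $\|DU(\tau,r^2)g\|_{8r,\tau}\le Cr^{-1}\|g\|_{8r,r^2}$. Using \eqref{eq:CS} at time $\tau$, and then \eqref{eq:V} between the times $\tau$ and $2r^2$, we obtain
\begin{equation}\label{eq:smooth}
\|DU(2r^2,r^2)g\|_1\le CV(r^2)r^{-1/2}\|g\|_{8r,r^2}.
\end{equation}

Now write $U(r^2,0)h=m+g$ with $m$ as in Lemma~\ref{lem:mono}, so that $\|Dm\|_1\le1$. Applying \eqref{eq:V} to $m$ and \eqref{eq:smooth} to $g$ gives
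$$\|DU(2r^2,0)h\|_1\le V(r^2)\big(1+Cr^{-1/8}\big).$$
This holds for all $r\ge1$ and all the networks under consideration. Hence
$$V(2^{n+1})\le V(2^n)\big(1+C2^{-n/16}\big),\quad n\ge1.$$
The product of these factors converges, so $V\le C$, and the first assertion follows from \eqref{eq:V}. For the second, let $t=2r^2$ and apply \eqref{eq:smooth} to $g=U(r^2,0)\delta$, noting that $\|g\|_{8r,r^2}\le\|g\|_{r,r^2}\le Cr^{-1/2}$ by Lemma~\ref{lem:point}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Lemma~\ref{lem:point} gives \eqref{eq:loc} with $\nu=\lfloor b(t)\rfloor$. By \eqref{eq:reverse},
$$\|U(t,0)D\|=\sup_k\sum_j|u_{kj}(t,0)-u_{k,j+1}(t,0)|=\sup_k\|D\tilde U(t,0)S^k\delta\|_1.$$
This is always at most $2$. For $t\ge2$ it is at most $Ct^{-1/2}$, by Lemma~\ref{lem:tv} applied to the translates of the reversed network. This proves \eqref{eq:grad}.
\end{proof}

\section{Further extensions}\label{sec:ext}

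Since no regularity is required of the gains, they may be generated by the solution itself. As an example, consider the nonlinear law
\begin{equation}\label{eq:nonlin}
\dot x_k=\kappa(x_{k-1}-x_k)+\sum_{1\le|j-k|\le N}\psi(|x_j-x_k|)(x_j-x_k),\quad k\in\ZZ.
\end{equation}
This allows for attraction which saturates or, when $\kappa>0$, vanishes beyond a certain distance.

\begin{cor}\label{cor:nonlin}
Let $N\ge1$ and $\kappa\ge0$, and let $\psi\colon[0,\infty)\to[0,\infty)$ be locally Lipschitz. Suppose that $\kappa>0$ or that $\psi$ has no zeros. Then \eqref{eq:nonlin} has a unique global solution for every $x(0)\in\ell^\infty(\ZZ)$. It satisfies the conclusions of Theorem~\ref{thm:main} and of Theorem~\ref{thm:rates}\textup{(a),(b)}, with $C$ depending only on $N$, $\kappa$, $\psi$ and $\|x(0)\|$.
\end{cor}

\begin{proof}
The right-hand side is Lipschitz on bounded subsets of $\ell^\infty(\ZZ)$, so there is a unique maximal solution. It solves \eqref{eq:sys} with gains which are the sum of $\kappa$ times those of \eqref{eq:orig} and the symmetric gains $\psi(|x_j(t)-x_k(t)|)$, $1\le|j-k|\le N$. On compact subintervals of the interval of existence these satisfy (A1) and (A2), so $\|x(t)\|\le\|x(0)\|$ and the solution is global. The arguments of $\psi$ stay in $[0,2\|x(0)\|]$, and hence the gains form an admissible network with $R$ depending only on the stated quantities.
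\end{proof}

We finish with two examples which mark the limits of Theorem~\ref{thm:main}. The first shows that (A2) cannot be omitted. Let $\dot x_k=g_k(x_{k-1}-x_k)$, where $g_k=2$ for even $k>0$ and $g_k=1$ otherwise, and let $x_k(0)=(-1)^k$. Then (A1) and (A3) hold, and $\gamma(n)\le1/n$ for $c=0$. Any limit of $x(t)$ is an equilibrium, hence constant, and it must be zero because $x_k(t)=(-1)^ke^{-2t}$ for $k\le0$. However, the sum $\sum_{k=1}^{2n}x_k(t)/g_k$ starts at $-n/2$, and its derivative $x_0(t)-x_{2n}(t)$ has modulus at most $2$. Thus $\frac32n\|x(t)\|\ge\frac12n-2t$ for all $n$. It follows that $\|x(t)\|\ge1/3$ for all $t$, so $x(0)$ is not good.

The second example shows that the criterion fails for robots indexed by $(k,l)\in\ZZ^2$, even if the gains are bounded and balanced and every robot pursues its four neighbours at all times. It adapts the self-similar unmixing flows known for transport equations \cite{Aiz,Dep}. Give every robot unit gain towards each of its four neighbours, and let $\sigma_L(k)=(-1)^{\lfloor k/L\rfloor}$ for integers $L\ge1$. A \emph{stage of scale $L$} consists of two steps. First, for a time $L$, each robot with $\sigma_{2L}(l)=-1$ has an extra unit gain towards $(k-1,l)$. Then, for a time $2L$, each robot with $\sigma_L(k)=-1$ has an extra unit gain towards $(k,l-1)$. The extra gains act along entire rows or columns, so they are balanced.

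We measure a doubly periodic constellation by the mean of its modulus over a period. We claim that, up to errors $O(L^{-1/3})$ in this norm, the two steps act by
$$\sigma_L(k)\longmapsto\sigma_L(k)\sigma_{2L}(l)\longmapsto\sigma_{2L}(l).$$
These identities would be exact if each step merely translated the active rows or columns at unit speed. The true position of robot $(k,l)$ after a step is the expected value of the preceding constellation at the endpoint of the Markov chain which starts from $(k,l)$ and has the gains as its jump rates. Suppose that $k$ and $l$ both lie at distance more than $L^{2/3}$ from $L\ZZ$. The transverse coordinate of the chain is a symmetric random walk. By Doob's inequality it moves by at most $L^{2/3}$ with probability $1-O(L^{-1/3})$, and on this event the jump rates remain constant. By Chebyshev's inequality for the walk with these constant rates, the other coordinate ends within $L^{2/3}$ of its translated value, apart from a further event of probability $O(L^{-1/3})$. Outside these two exceptional events the chain finds the predicted sign. The remaining sites have density $O(L^{-1/3})$, which proves the claim.

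Now start from $\sigma_L(k)$ and run stages of scales $L,2L,4L,\dots$, interchanging the two coordinates after each stage. Up to any given time the evolution is doubly stochastic on a finite torus, so errors already made do not grow. If $L$ is large, their sum is at most $1/4$. The ideal constellations at the ends of consecutive stages are at distance $1$ from one another, so the true ones are at distance at least $1/2$. The solution therefore has no uniform limit, although the averages of the initial constellation over $n\times n$ squares are uniformly $O(n^{-1})$.

\end{document}
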